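# A Short Convergence Proof for Federated Learning with Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial model personalization, clients train a shared variable together while each keeps a personal one. Chen, Cao, Yuan, and Wen established three non-convex convergence theorems for this problem: for FedAvg-P with partial participation, for FedAvg-P with full participation, and for Scaffold-P. This paper derives all three from one short argument, under the same assumptions, with smaller constants and step-size ranges at least as large. Every error is measured in a single norm that averages over rounds, clients, and randomness. In this norm both algorithms obey the same three scalar inequalities, and each theorem needs only one further estimate. The proof is self-contained and uses three lemmas in place of thirteen.

**Key words.** federated learning, personalization, non-convex stochastic optimization

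**AMS subject classifications.** 68Q25, 90C15, 90C26

## 1. Introduction

Federated learning (FL) [7] trains a model on data that remain with $n$ clients. When the clients' data differ, it is natural to share only part of the model. This leads to the partial model personalization problem [3, 10]

$$
\min_{u,\mathbf v}\ f(u,\mathbf v):=\frac1n\sum_{i=1}^n f_i(u,v_i),\qquad f_i(u,v_i)=\mathbb E_{\xi_i\sim\mathcal D_i}F(u,v_i;\xi_i),\tag{1.1}
$$

where $u\in\mathbb R^{d_u}$ is shared, $v_i\in\mathbb R^{d_v}$ belongs to client $i$, and $\mathbf v=(v_1,\dots,v_n)$.

Chen, Cao, Yuan, and Wen [1] proposed the algorithms FedAvg-P and Scaffold-P for (1.1). Their main results are three convergence theorems. Theorem 3.7 of [1] covers FedAvg-P with $m$ sampled clients per round and bounded gradient dissimilarity. Theorem 3.11 removes the dissimilarity assumption when $m=n$. Theorem 4.5, the hardest, removes it for every $m$ by using Scaffold-P.

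The analysis in [1] proceeds round by round and takes thirteen lemmas. Each algorithm has its own descent lemma and its own recursion for the local drift. Two more recursions, both coupled to the drift, track the local gradients and the lag of the control variables. We show that most of this work can be avoided.

### 1.1. Contributions

- We prove the three theorems of [1] at full strength, as Theorems 3.3, 3.6, and 4.2 below. Each of our bounds implies the corresponding bound of [1] term by term. No lemma of [1] is used.

- We treat both algorithms at once. A local step is the sum of a gradient, a heterogeneity term, noise, and drift. We average over the whole run *before* estimating these parts, so the triangle and Cauchy–Schwarz inequalities give three scalar inequalities (Lemma 3.2). The two drift recursions and the recursion for the local gradients disappear.

- We control the lag of Scaffold-P by telescoping one pointwise inequality, (4.3). This inequality involves neither the local iterates nor the step sizes. It also accounts for the dependence between the sampled clients and the next iterate, which the proof in [1] leaves untreated (Remark 4.5).

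### 1.2. Other related work

The only earlier proof of these theorems that we know is the one in [1]. It builds on the analysis of Scaffold by Karimireddy et al. [5], whose rate has the factor $(n/m)^{2/3}$ where [1] has $\max(1,n^{2/3}/m)$. Cheng et al. [2] obtain the latter order for a momentum variant. Li and Richtárik [6] give a unified non-convex analysis that includes minibatch SAGA. More recently, Wang et al. [13] study FedAvg under a general variance condition, and Tovmasyan et al. [12] study Scaffold under Hessian similarity. These five works concern fully shared models.

Several ingredients of our proof are borrowed. Virtual local runs for unsampled clients appear in [1, 10]. FedAvg and Scaffold are viewed as shifted local methods by Gorbunov et al. [4]. Bounding a drift by a small multiple of itself is a familiar device, used for example in [8]. Closing a loop of inequalities between norms of whole trajectories is the small-gain method, which Nedić et al. [9] applied to decentralized optimization. Finally, the exponent $2/3$ comes from an idea of Reddi et al. [11], also used in [1, 5]: track the distance to the stored point, and let only the conditional mean of a step enter the cross term. Our contribution is the reduction to Lemma 3.2 and the treatment of the control variables in Lemma 4.1.

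### 1.3. Organization

Section 2 fixes notation and assumptions. Section 3 proves the two common lemmas and applies them to FedAvg-P. Section 4 treats Scaffold-P.

## 2. Preliminaries

### 2.1. Notations

The algorithms run for $T$ rounds from a fixed point $(u^0,\mathbf v^0)$, with $K$ local steps per round. The set $\mathcal S^t\subseteq[n]$ contains the $m$ clients sampled in round $t$, and $\chi_i^t$ is the indicator of $i\in\mathcal S^t$. As in [1], the inner step sizes $\gamma_u,\gamma_v$ and outer step sizes $\eta_u,\eta_v$ satisfy $\gamma_u\eta_u=\gamma_v\eta_v=:\gamma>0$.

We assume that $F_0:=f(u^0,\mathbf v^0)-\inf f$ is finite, and we abbreviate

$$
p=\frac mn,\qquad \theta=LK\gamma,\qquad \Phi=\frac{F_0}{TK\gamma},\qquad \sigma^2=\frac{\sigma_u^2}{m}+\frac{m\sigma_v^2}{n},\qquad s=\frac{\sigma}{\sqrt K},
$$

with $L,\sigma_u,\sigma_v$ as in Section 2.2. Note that $\theta s^2=L\gamma\sigma^2$. The quantity bounded in all three theorems of [1] is

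$$
G^2:=\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E\|\nabla_uf(u^t,\mathbf v^t)\|^2+\frac{m}{n^2}\sum_{i=1}^n\mathbb E\|\nabla_vf_i(u^t,v_i^t)\|^2\Big).
$$

We write $x_i^t=(u^t,v_i^t)$, and $[z]_u,[z]_v$ for the two blocks of a vector $z$. An *array* is a family $z=(z_i^t)$ of square-integrable random vectors, indexed by $i\in[n]$ and $0\le t<T$. Arrays carry the inner product and norm

$$
\langle y,z\rangle_T=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\langle y_i^t,z_i^t\rangle,\qquad \|z\|_T^2=\langle z,z\rangle_T .
$$

Let $\mathcal F^t$ be generated by everything drawn before round $t$. An array $y$ is *predictable* if each $y_i^t$ is $\mathcal F^t$-measurable.

### 2.2. Assumptions

The assumptions are those of [1]. The first two are in force throughout.

**Assumption 2.1 (Smoothness).** For each $i$, both $\nabla_uf_i$ and $\nabla_vf_i$ exist and are $L$-Lipschitz in $u$ and $L$-Lipschitz in $v_i$.

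**Assumption 2.2 (Stochastic gradient).** At every point, $\nabla_uF(\cdot;\xi_i)$ and $\nabla_vF(\cdot;\xi_i)$ are unbiased for $\nabla_uf_i$ and $\nabla_vf_i$, with variances at most $\sigma_u^2$ and $\sigma_v^2$. All data samples and client sets are drawn independently.

**Assumption 2.3 (Bounded gradient dissimilarity).** For all $u$ and $\mathbf v$,
$$\frac1n\sum_{i=1}^n\|\nabla_uf_i(u,v_i)\|^2\le b^2+\|\nabla_uf(u,\mathbf v)\|^2 .$$

By Assumption 2.1, each block of $\nabla f_i$ is $\sqrt2L$-Lipschitz in $x=(u,v_i)$. Hence

$$
\|\nabla f_i(x+z)-\nabla f_i(x)\|\le2L\|z\|,\qquad f_i(x+z)\le f_i(x)+\langle\nabla f_i(x),z\rangle+L\|z\|^2.\tag{2.1}
$$

Gradients thus grow at most linearly, so by induction all iterates and control variables below are square integrable.

## 3. FedAvg-P Algorithm

### 3.1. Algorithm development

We state the method with a shift $a_i^t$ in the shared gradient. FedAvg-P is the case $a_i^t=0$, and Scaffold-P will be another choice.

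> **Algorithm 3.1.** In round $t=0,\dots,T-1$:
>
> 1. Draw $\mathcal S^t$ uniformly among the $m$-element subsets of $[n]$.
> 2. Each $i\in\mathcal S^t$ starts from $x_{i,0}^t=x_i^t$. Writing $x_{i,k}^t=(u_{i,k}^t,v_{i,k}^t)$, it computes for $k=0,\dots,K-1$
> $$u_{i,k+1}^t=u_{i,k}^t-\gamma_u\big(\nabla_uF(x_{i,k}^t;\xi_{i,k}^t)+a_i^t\big),\qquad v_{i,k+1}^t=v_{i,k}^t-\gamma_v\nabla_vF(x_{i,k}^t;\xi_{i,k}^t).$$
> 3. Each $i\in\mathcal S^t$ sets $v_i^{t+1}=v_i^t+\eta_v(v_{i,K}^t-v_i^t)$. The other clients keep $v_i^{t+1}=v_i^t$.
> 4. The server sets $u^{t+1}=u^t+\frac{\eta_u}{m}\sum_{i\in\mathcal S^t}(u_{i,K}^t-u^t)$.

### 3.2. Convergence analysis with partial client participation

#### 3.2.1. Supporting lemmas

In this subsection, $a$ is any predictable array with $\sum_ia_i^t=0$ for all $t$.

For the analysis, let *every* client carry out step 2, and discard the results of unsampled clients. With $\Gamma=\operatorname{diag}(\gamma_uI,\gamma_vI)$, a local step reads

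$$
x_{i,k+1}^t=x_{i,k}^t-\Gamma\big(g_i^t+r_i^t+\zeta_{i,k}^t+e_{i,k}^t\big),\tag{3.1}
$$

where

$$
\begin{aligned}
g_i^t&=\big(\nabla_uf(u^t,\mathbf v^t),\ \nabla_vf_i(x_i^t)\big)&&\text{(gradient)},\\
r_i^t&=\big(\nabla_uf_i(x_i^t)+a_i^t-\nabla_uf(u^t,\mathbf v^t),\ 0\big)&&\text{(heterogeneity)},\\
\zeta_{i,k}^t&=\nabla F(x_{i,k}^t;\xi_{i,k}^t)-\nabla f_i(x_{i,k}^t)&&\text{(noise)},\\
e_{i,k}^t&=\nabla f_i(x_{i,k}^t)-\nabla f_i(x_i^t)&&\text{(drift)}.
\end{aligned}
$$

The arrays $g$ and $r$ are predictable, and $\sum_ir_i^t=0$. Assumption 2.2 gives two more facts.

- **(P1)** The sets $\mathcal S^t,\mathcal S^{t+1},\dots$ are independent of $\mathcal F^t$ and the local runs of round $t$, taken together.
- **(P2)** Given $\mathcal F^t$ and $\mathcal S^t$, the $\zeta_{i,k}^t$ are martingale differences in the lexicographic order of $(i,k)$. In each block they are therefore centered and pairwise orthogonal, with second moments at most $\sigma_u^2$ and $\sigma_v^2$, respectively.

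Let $\bar\zeta_i^t$ and $\bar e_i^t$ be the averages of $\zeta_{i,k}^t$ and $e_{i,k}^t$ over $0\le k<K$. Define a linear aggregation map on arrays by

$$
(Az)_i^t=\Big(\frac1m\sum_{j=1}^n\chi_j^t[z_j^t]_u,\ \ \chi_i^t[z_i^t]_v\Big).
$$

Steps 3 and 4 then become

$$
x_i^{t+1}-x_i^t=-K\gamma\,h_i^t,\qquad h:=A(g+r+\bar\zeta+\bar e).\tag{3.2}
$$

Besides $G$, we track three numbers: the sizes of the update, the heterogeneity, and the drift,

$$
V=\|h\|_T,\qquad R=\|r\|_T,\qquad D=\max_{0\le k<K}\|e_{\cdot,k}\|_T .
$$

Heterogeneity enters through sampling and through local steps, with the respective weights

$$
\kappa=\sqrt{\frac{n-m}{m(n-1)}}\quad(\kappa=0\text{ if }n=1),\qquad \lambda=\frac{K-1}{K\eta_u}.
$$

**Lemma 3.1 (Bounding the aggregated terms).** *We have*

$$
\|Ag\|_T=G,\qquad\|Ar\|_T=\kappa R,\qquad\|A\bar\zeta\|_T\le s,\qquad\|A\bar e\|_T\le D.
$$

*Moreover, $\langle y,h\rangle_T=\langle y,Ag+A\bar e\rangle_T$ for every predictable array $y$.*

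*Proof.* The first identity holds because $(Ag)_i^t=([g_i^t]_u,\chi_i^t[g_i^t]_v)$ and $\mathbb E[\chi_i^t\mid\mathcal F^t]=p$.

The second is trivial for $n=1$. For $n\ge2$, use $\mathbb E\chi_i^t\chi_j^t=p\frac{m-1}{n-1}$ for $i\ne j$, and $\sum_{i\ne j}\langle r_i^t,r_j^t\rangle=-\sum_i\|r_i^t\|^2$. These give

$$
\mathbb E\Big\|\frac1m\sum_i\chi_i^tr_i^t\Big\|^2=\frac p{m^2}\Big(1-\frac{m-1}{n-1}\Big)\sum_i\mathbb E\|r_i^t\|^2=\frac{\kappa^2}{n}\sum_i\mathbb E\|r_i^t\|^2 .
$$

By (P2), $\|A\bar\zeta\|_T^2\le\sigma_u^2/(mK)+p\sigma_v^2/K=s^2$.

By Jensen's inequality, $\frac1n\sum_i\|(A\bar e)_i^t\|^2\le\frac1m\sum_i\chi_i^t\|\bar e_i^t\|^2$. With (P1), this yields $\|A\bar e\|_T\le\|\bar e\|_T\le D$.

Finally, $(Ar)_i^t$ and $(A\bar\zeta)_i^t$ have mean zero given $\mathcal F^t$, by $\sum_ir_i^t=0$ and by (P2), respectively. Hence $Ar$ and $A\bar\zeta$ are orthogonal to every predictable array. ∎

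**Lemma 3.2 (Bounding $V$, $D$, and $G$).** *If $\eta_u\ge\sqrt m$ and $\eta_v\ge\sqrt{n/m}$, then*

$$V\le G+s+\kappa R+D,\tag{3.3}$$
$$D\le2\theta\,(G+s+\lambda R+D),\tag{3.4}$$
$$G^2\le\Phi+GD+\theta V^2.\tag{3.5}$$

*In particular, for any $\mu\ge\max(\kappa,\lambda)$, the sum $M=G+s+\mu R+D$ satisfies*

$$
V\le M,\qquad D\le2\theta M,\qquad G^2\le\Phi+\theta G^2+2\theta M^2.\tag{3.6}
$$

*Proof.* Inequality (3.3) follows from (3.2), the triangle inequality, and Lemma 3.1.

For (3.4), fix $k\le K-1$ and sum (3.1):

$$
x_i^t-x_{i,k}^t=k\Gamma g_i^t+\sum_{l<k}\Gamma\zeta_{i,l}^t+k\Gamma r_i^t+\sum_{l<k}\Gamma e_{i,l}^t .
$$

The hypotheses say that $\gamma_u^2\le\gamma^2/m$ and $\gamma_v^2\le p\gamma^2$. Therefore

$$
\|\Gamma g\|_T\le\gamma G,\qquad \Big\|\sum_{l<k}\Gamma\zeta_{\cdot,l}\Big\|_T\le\sqrt K\gamma\sigma=K\gamma s,\qquad \|\Gamma r\|_T=\frac{\gamma R}{\eta_u},\qquad \|\Gamma e_{\cdot,l}\|_T\le\gamma D,
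$$

where the second bound uses (P2). By (2.1),

$$
\|e_{\cdot,k}\|_T\le2L\|x-x_{\cdot,k}\|_T\le2LK\gamma\,(G+s+\lambda R+D).
$$

Taking the maximum over $k$ proves (3.4).

For (3.5), apply the second inequality of (2.1) to the step (3.2) and average over $i$. Since $[h_i^t]_u$ does not depend on $i$, we may replace $\nabla f_i(x_i^t)$ by $g_i^t$ in this average:

$$
f(u^{t+1},\mathbf v^{t+1})\le f(u^t,\mathbf v^t)-\frac{K\gamma}n\sum_i\Big(\langle g_i^t,h_i^t\rangle-\theta\|h_i^t\|^2\Big).
$$

Taking expectations and summing over $t$ gives $\langle g,h\rangle_T\le\Phi+\theta V^2$. Next, $(\chi_i^t)^2=\chi_i^t$ implies $\langle g,Az\rangle_T=\langle Ag,Az\rangle_T$ for every array $z$. By Lemma 3.1,

$$
\langle g,h\rangle_T=\langle Ag,\,Ag+A\bar e\rangle_T\ge G^2-GD,
$$

which proves (3.5).

The first two bounds in (3.6) are immediate. The third follows from (3.5) and $GD\le2\theta GM\le\theta G^2+\theta M^2$. ∎

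#### 3.2.2. Convergence rate

It remains to bound $R$ in each setting. Under Assumption 2.3 this is immediate.

**Theorem 3.3 (Convergence with partial participation).** *Let Assumptions 2.1–2.3 hold, and let $\eta_u\ge\sqrt m$, $\eta_v\ge\sqrt{n/m}$, and $\gamma\le\frac1{32LK}$. Then FedAvg-P satisfies*

$$
G^2\le\frac{2F_0}{TK\gamma}+L\gamma\Big(9\sigma^2+\frac{16(n-m)Kb^2}{mn}\Big)+\frac{32L^2(K-1)^2b^2}{\eta_u^2}\gamma^2 .
$$

*Proof.* Since $a=0$, Assumption 2.3 gives $R\le b$. As $\theta\le\frac1{32}$, inequality (3.4) yields $D\le\frac{32}{15}\theta(G+s+\lambda b)$, so

$$
D^2\le14\theta^2(G^2+s^2+\lambda^2b^2).
$$

Insert (3.3) and $GD\le\frac14G^2+D^2$ into (3.5). Using $14(1+4\theta)\theta^2\le16\theta^2\le\theta/2$, we get

$$
\begin{aligned}
G^2&\le\Phi+\tfrac14G^2+4\theta(G^2+s^2+\kappa^2b^2)+(1+4\theta)D^2\\
&\le\Phi+\big(\tfrac14+\tfrac92\theta\big)G^2+\tfrac92\theta s^2+4\theta\kappa^2b^2+16\theta^2\lambda^2b^2 .
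\end{aligned}
$$

The claim follows because $\frac14+\frac92\theta\le\frac12$ and $\kappa^2\le\frac{2(n-m)}{mn}$. ∎

To turn such bounds into rates, note that for $F_0,\alpha>0$ and $\omega\ge0$,

$$
\gamma=\Big(\alpha LK+\sqrt{\frac{\omega LKT}{F_0}}\Big)^{-1}\quad\Longrightarrow\quad\frac{F_0}{TK\gamma}+\omega L\gamma\le2\sqrt{\frac{\omega LF_0}{KT}}+\frac{\alpha LF_0}T.\tag{3.7}
$$

**Corollary 3.4 (Convergence rate).** *Put $\bar\sigma^2=\sigma^2+\frac{2(n-m)Kb^2}{mn}$. In Theorem 3.3, choose $\gamma$ by (3.7) with $\alpha=32$ and $\omega=\frac92\bar\sigma^2$, and suppose also that $\eta_u^2\ge b^2T/(LF_0)$. Then*

$$
G^2\le6\sqrt{\frac{2\bar\sigma^2LF_0}{KT}}+\frac{65LF_0}{T}.
$$

*Proof.* Apply (3.7) to the first two terms of the bound. The last term is at most $b^2/(32\eta_u^2)\le LF_0/T$. ∎

**Remark 3.5 (Comparison).** Theorem 3.7 of [1] has the same hypotheses. Its coefficients are $4$, $12$, $48$, and $128K(K-1)$, where ours are $2$, $9$, $16$, and $32(K-1)^2$.

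### 3.3. Convergence analysis with full client participation

When $m=n$ we have $\kappa=0$, and it suffices to bound $R$ by the distance traveled. Let $\mathcal B^0=\sum_i\|\nabla_uf_i(x_i^0)\|^2$.

**Theorem 3.6 (Convergence with full participation).** *Let Assumptions 2.1 and 2.2 hold, and let $m=n$, $\eta_u\ge\max(T,\sqrt n)$, $\eta_v\ge1$, and $\gamma\le\frac1{32LK}$. Then FedAvg-P satisfies*

$$
G^2\le\frac{2F_0}{TK\gamma}+16L\gamma\Big(\frac{\sigma_u^2}n+\sigma_v^2\Big)+\frac{\mathcal B^0}{2n\eta_u^2}.
$$

*Proof.* By (3.2) and the Cauchy–Schwarz inequality, $\|x_i^t-x_i^0\|^2\le TK^2\gamma^2\sum_{l<T}\|h_i^l\|^2$. Hence the array $(x_i^t-x_i^0)$ has norm at most $TK\gamma V$.

The vectors $[r_i^t]_u$ are the vectors $\nabla_uf_i(x_i^t)$ minus their mean over $i$, and centering does not increase a sum of squares. So (2.1) gives

$$
R\le\sqrt{\mathcal B^0/n}+2\theta TV .
$$

Apply (3.6) with $\mu=1/\eta_u\le1/T$, and put $\beta=\sqrt{\mathcal B^0/n}\,/\eta_u$. Then $M\le G+s+\beta+4\theta M$. Thus $M\le\frac87(G+s+\beta)$ and $M^2\le4(G^2+s^2+\beta^2)$. The last inequality of (3.6) becomes

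$$
G^2\le\Phi+9\theta G^2+8\theta(s^2+\beta^2),
$$

and $\theta\le\frac1{32}$ gives the claim. ∎

**Remark 3.7 (Comparison).** Theorem 3.11 of [1] assumes in addition that $\gamma\le\frac1{84LK}$ and $\eta_u^2\ge\mathcal B^0T/(nLF_0)$. Our last term is then at most $LF_0/(2T)$, so the bound $4\Phi+44L\gamma\sigma^2+LF_0/T$ stated there follows. The second assertion of that theorem,

$$
G^2\le8\sqrt{\frac{11\sigma^2LF_0}{KT}}+\frac{337LF_0}{T},
$$

follows in turn from (3.7) with $\alpha=84$ and $\omega=11\sigma^2$.

## 4. Scaffold-P Algorithm

### 4.1. Algorithm development

Scaffold-P [1] is Algorithm 3.1 with $a_i^t=c^t-c_i^t$. The control variables start from

$$
c_i^0=\frac1K\sum_{k=0}^{K-1}\nabla_uF(x_i^0;\xi_{i,k}^{-1}),\qquad c^0=\frac1n\sum_ic_i^0 .
$$

After round $t$, unsampled clients keep $c_i^{t+1}=c_i^t$, while

$$
c_i^{t+1}=c_i^t-c^t+\frac{u^t-u_{i,K}^t}{K\gamma_u}\quad(i\in\mathcal S^t),\qquad c^{t+1}=c^t+\frac1n\sum_{i\in\mathcal S^t}(c_i^{t+1}-c_i^t).
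$$

These updates preserve $c^t=\frac1n\sum_ic_i^t$. The shifts are therefore predictable and sum to zero, so Lemmas 3.1 and 3.2 apply. Summing the local steps shows that

$$
c_i^{t+1}=\frac1K\sum_{k=0}^{K-1}\nabla_uF(x_{i,k}^t;\xi_{i,k}^t)=\nabla_uf_i(x_i^t)+[\bar\zeta_i^t+\bar e_i^t]_u\qquad(i\in\mathcal S^t).\tag{4.1}
$$

We regard the initialization as a round $t=-1$ with $\mathcal S^{-1}=[n]$, $x_i^{-1}=x_i^0$, $\bar e_i^{-1}=0$, and $\bar\zeta_i^{-1}$ the average noise of the initial samples. Then (4.1) also holds for $t=-1$.

### 4.2. Convergence analysis

Only one more lemma is needed.

**Lemma 4.1 (Bounding $R$).** *Scaffold-P satisfies*

$$
R\le\sqrt m\,s+D+\frac{8\theta}p(G+D)+\frac{5\theta}{\sqrt p}V .
$$

*Proof.* Let $\tau=\tau(i,t)\ge-1$ be the last round before $t$ in which client $i$ was sampled. Define the lag $y_i^t=x_i^t-x_i^\tau$, which is predictable, and put $Y=\|y\|_T$.

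The vectors $[r_i^t]_u$ are the vectors $\nabla_uf_i(x_i^t)-c_i^t$ minus their mean over $i$. By (4.1),

$$
\nabla_uf_i(x_i^t)-c_i^t=\big(\nabla_uf_i(x_i^t)-\nabla_uf_i(x_i^\tau)\big)-[\bar\zeta_i^\tau]_u-[\bar e_i^\tau]_u .
$$

*Stored noise and drift.* By (P1), the event $\{\tau(i,t)=j\}$ is independent of $(\bar\zeta_i^j,\bar e_i^j)$. For $0\le j<t$, its probability is $p(1-p)^{t-1-j}$. Conditioning on $\tau$ gives $\mathbb E\|[\bar\zeta_i^\tau]_u\|^2\le\sigma_u^2/K\le ms^2$, and

$$
\sum_{t=0}^{T-1}\mathbb E\|\bar e_i^{\tau(i,t)}\|^2=\sum_{j=0}^{T-1}\mathbb E\|\bar e_i^j\|^2\sum_{t=j+1}^{T-1}p(1-p)^{t-1-j}\le\sum_{j=0}^{T-1}\mathbb E\|\bar e_i^j\|^2 .
$$

Since centering does not increase the norm, the triangle inequality and (2.1) yield

$$
R\le2LY+\sqrt m\,s+D.\tag{4.2}
$$

*Lag.* With $\Delta_i^t=x_i^{t+1}-x_i^t$, we have $y_i^0=0$ and $y_i^{t+1}=(1-\chi_i^t)y_i^t+\Delta_i^t$. For all vectors $y,\Delta$ and $\chi\in\{0,1\}$,

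$$
\|(1-\chi)y+\Delta\|^2\le\Big(1-\frac\chi2\Big)\|y\|^2+2\langle y,\Delta\rangle+3\|\Delta\|^2.\tag{4.3}
$$

Indeed, the right side exceeds the left by $2\|\Delta\|^2$ if $\chi=0$, and by $\frac12\|y+2\Delta\|^2$ if $\chi=1$.

Apply (4.3) to $(y_i^t,\Delta_i^t,\chi_i^t)$, take expectations, and average over $i$ and $t$. The indicator $\chi_i^t$ is independent of $y_i^t$. The differences $\|y_i^{t+1}\|^2-\|y_i^t\|^2$ sum to $\|y_i^T\|^2\ge0$. With $\Delta=-K\gamma h$ and Lemma 3.1, we obtain

$$
\frac p2Y^2\le-2K\gamma\langle y,h\rangle_T+3K^2\gamma^2V^2\le2K\gamma(G+D)\,Y+3K^2\gamma^2V^2 .
$$

For nonnegative numbers, $Y^2\le PY+Q^2$ implies $Y\le P+Q$. Hence

$$
Y\le\frac{4K\gamma}p(G+D)+\sqrt{\frac6p}\,K\gamma V .
$$

Substitute this into (4.2) and use $2\sqrt6\le5$. ∎

### 4.3. Convergence rate

**Theorem 4.2 (Convergence with partial participation).** *Let Assumptions 2.1 and 2.2 hold, and let $\eta_u\ge\sqrt m$, $\eta_v\ge\sqrt{n/m}$, and $\gamma\le\frac1{32LK}\min\big(1,\frac m{n^{2/3}}\big)$. Then Scaffold-P satisfies*

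$$
G^2\le\frac{2F_0}{TK\gamma}+72L\gamma\Big(\frac{\sigma_u^2}m+\frac{m\sigma_v^2}n\Big).
$$

*Proof.* Put $\rho=\sqrt{32\theta}$. The condition on $\gamma$ gives

$$
\rho\le1,\qquad\rho^3\le\frac{m^{3/2}}n=p\sqrt m,\qquad\rho^2\le\frac m{\sqrt n}=\sqrt{pm}.
$$

Lemma 4.1 therefore implies

$$
\frac R{\sqrt m}\le s+D+\frac{G+D}{4\rho}+\frac5{32}V .
$$

Apply (3.6) with $\mu=1/\sqrt m\ge\max(\kappa,\lambda)$. Since $V\le M$ and $D\le\rho^2M/16$,

$$
M\le G+2s+2D+\frac{G+D}{4\rho}+\frac5{32}V\le2s+\frac{5G}{4\rho}+\Big(\frac18+\frac1{64}+\frac5{32}\Big)M .
$$

The last coefficient is $\frac{19}{64}<\frac13$, so $M\le3s+\frac{15G}{8\rho}$. Squaring and using $\rho^2=32\theta$ gives $2\theta M^2\le36\theta s^2+\frac{225}{512}G^2$. The last inequality of (3.6) now yields

$$
G^2\le\Phi+36\theta s^2+\Big(\frac1{32}+\frac{225}{512}\Big)G^2\le\Phi+36\theta s^2+\frac12G^2,
$$

which is the claim. ∎

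Combining Theorem 4.2 with (3.7) gives the rate.

**Corollary 4.3 (Convergence rate).** *In Theorem 4.2, choose $\gamma$ by (3.7) with $\alpha=32\max(1,n^{2/3}/m)$ and $\omega=36\sigma^2$. Then*

$$
G^2\le24\sqrt{\frac{LF_0}{KT}\Big(\frac{\sigma_u^2}m+\frac{m\sigma_v^2}n\Big)}+\frac{64LF_0}T\max\Big(1,\frac{n^{2/3}}m\Big).
$$

**Remark 4.4 (Comparison).** Theorem 4.5 of [1] requires $\gamma\le\frac1{72LK}\min(1,m/n^{2/3})$, with the same outer step sizes, and concludes that $G^2\le4\Phi+148L\gamma\sigma^2$. It is thus contained in Theorem 4.2.

**Remark 4.5 (Dependence on the sampled clients).** The set $\mathcal S^t$ determines both the step $\Delta_i^t$ and which control variables are refreshed. Reddi et al. [11] avoid this dependence by drawing two independent sets. The proof of Lemma 4.4 in [1] replaces the sampling indicator by its mean even though it multiplies a function of the new iterate. On the right side of (4.3), the indicator multiplies only the predictable quantity $\|y\|^2$, so the difficulty does not arise.

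## 5. Conclusion

The guarantees of [1] for FedAvg-P and Scaffold-P all follow from inequalities (3.3)–(3.5) and a bound on the heterogeneity $R$. For FedAvg-P, that bound comes from the dissimilarity assumption or from the distance traveled. For Scaffold-P, it comes from the pointwise inequality (4.3). Since Lemma 3.2 holds for any predictable shifts that sum to zero, other correction rules of this form can be analyzed by estimating $R$ alone.
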